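# A Width–Case Tradeoff for Certified ReLU Networks for the Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hidden ReLU layers can compute the maximum of $n$ real numbers. Can such a network be small and also be verified by a short case analysis? We prove that it cannot. Suppose a ReLU network with real weights, of any depth, computes the maximum with $m$ first-layer neurons, and $S$ activation patterns of its later neurons cover all inputs. Then $n\le\log_2(2m+2)\log_2(2S)$. For two hidden layers, either the width or the number of leaves must therefore be $2^{\Omega(\sqrt n)}$ in any branch-and-bound certificate that splits on inputs or neuron phases and relaxes second-layer neurons one at a time.

We apply this to the certified constructions of Myrisiotis (2026). Their depth $O(\log n/\log\log n)$ is optimal among polynomial-length assemblies of two-hidden-layer maximum blocks with such certificates. Their certified depth-two collapse is equivalent over $\mathbf{VTC}^0$ to the totality of exponentiation. Over $\mathbf V^1$, the equivalence survives when the certificate is weakened to a bare list of second-layer patterns. This answers the second open problem of that paper negatively for all extensions of $\mathbf{VTC}^0$ and all sound polynomial-bounded theories.

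## 1. Introduction

A network that represents a function exactly need not come with a short reason why it does. The usual reason is a case analysis, which divides the inputs into regions and checks each region by linear programming. We study how long this analysis must be when the network may be designed to make it easy.

The target is $\mathrm{MAX}_n(x)=\max\{x_1,\dots,x_n\}$, and depth counts hidden layers. Depth two suffices [BHRSY26, TR26, Zim26], but the published size bounds are far apart. Safran proves a quadratic lower bound [Saf26], and Zimmermann's network has size $2^{O(n\log n)}$ [Zim26].

Myrisiotis [Myr26] equips depth-two networks with checkable *cone certificates*. That paper proves that certified networks exist for every $n$, working in the bounded-arithmetic theory $\mathbf{VTC}^0$ extended by exponentiation. It also assembles small certified blocks into networks of polynomial length and depth $O(\log n/\log\log n)$. Its Open Problem 2 asks whether a sound theory can prove the certified collapse without proving exponentiation. It notes that a superpolynomial size lower bound would exclude all sound polynomial-bounded theories.

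That size bound remains open. We prove a lower bound on the network and its case analysis together, which is enough for the logical question.

### 1.1. Our Results

Write $\operatorname{len}(a)=1+\lfloor\log_2a\rfloor$ for the binary length of a positive integer $a$.

*The tradeoff.* A *case* is an activation pattern of the neurons beyond the first hidden layer. First-layer patterns are not counted.

**Theorem 1.1** (Informal; restated as Theorem 4.1). *Let a ReLU network of any depth, with real weights and $m$ first-layer neurons, compute $\mathrm{MAX}_n$ on $[0,1]^n$. If $S$ cases cover this cube, then*
$$n\le\operatorname{len}(m+1)\cdot\operatorname{len}(S).$$

*Certificates.* A convex certificate for a depth-two network is a cover by convex leaves, on each of which a relaxation of the network equals the maximum. Each second-layer neuron is relaxed separately, and any reasoning about the first layer is free. The model includes cone certificates, and branch and bound on inputs and neuron phases with single-neuron relaxations.

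**Theorem 1.2** (Informal; restated as Theorem 5.2). *If a depth-two network for $\mathrm{MAX}_n$ with $m$ first-layer neurons has a convex certificate with $S$ leaves, then*
$$\max\{m+1,S\}\ge2^{\sqrt n-1}.$$
*If $m$ is polynomial in $n$, then $S\ge2^{\Omega(n/\log n)}$.*

The bound stays superpolynomial when fixed disjoint groups of up to $(1-\delta)\log_2n$ second-layer neurons are relaxed jointly, for any fixed $\delta>0$.

**Corollary 1.3** (Informal; restated as Corollary 5.3). *A polynomial-length assembly of depth-two maximum blocks with convex certificates needs depth $\Omega(\log n/\log\log n)$ to compute $\mathrm{MAX}_n$.*

This matches [Myr26, Theorem 1.4]. Neither better blocks nor better convex certificates can improve the order of that depth bound.

*Provability.* Let $\mathrm{Col}$ be the certified collapse of [Myr26, Corollary E.2], and let $\mathrm{Exp}$ state that exponentiation is total. The weaker sentence $\mathrm{CaseCol}$ asks only for a correct network and a list of cases that covers its inputs. It asks for no evidence of either property.

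**Theorem 1.4** (Informal; restated as Theorem 6.2). *The theory $\mathbf{VTC}^0$ proves $\mathrm{Col}\leftrightarrow\mathrm{Exp}$, and the polynomial-time theory $\mathbf V^1$ proves $\mathrm{CaseCol}\leftrightarrow\mathrm{Exp}$. No sound polynomial-bounded theory in the base language proves $\mathrm{Col}$.*

A cone certificate also lists first-layer patterns, so the assertions about $\mathrm{Col}$ have an elementary counting proof. The assertion about $\mathrm{CaseCol}$ needs the tradeoff. It shows that the obstruction does not come from that feature of the format.

### 1.2. Our Techniques

*A conserved mass.* Suppose the coordinates in a set $D$ tie for the maximum. The directions $-e_i$, for $i\in D$, and $\mathbf 1_D$ sum to zero, while the slopes of the maximum along them sum to one. The planar version of this calculation illustrates the cone product in [Myr26, Section 1.2].

In a network with one hidden layer, each neuron that vanishes at the point contributes a fixed mass to this sum. Lowering a coordinate removes the neurons that read it, yet the total must remain one. This forces a sparse polynomial to vanish at many points. As a result, $m$ neurons cannot remain correct while about $\log_2m$ coordinates are lowered.

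*Halving the cases.* At a tie, give every later neuron the phase preferred by most of the cases that hold there. The resulting network has one hidden layer, so it errs after a few coordinates are lowered. At the error some preferred phase is wrong, and at least half of the cases disappear. Each round uses about $\log_2m$ coordinates, and there are at most $\log_2S$ rounds.

### 1.3. Other Related Work

*Convex relaxations.* Baader, Müller, Mao and Vechev [BMMV24] show that no network for $\mathrm{MAX}_2$ is analysed precisely by the triangle relaxation without branching. Mao, Zhang and Vechev [MZV26] show that one particular network for $\mathrm{MAX}_n$ needs $2^{n-1}$ branches under a single-neuron verifier. Theorem 1.2 allows branching and applies to every depth-two network. Counting the assignments that one linear lemma can cover is a known method for DPLL(T) lower bounds [HHK15].

*Ingredients.* Lemma 3.2 is the classical bound for null designs and sparse polynomials [FP83, RB91]. The majority step is the halving method of mistake-bounded learning [Lit88]. Making first-layer neurons stable by restricting the input is Safran's technique [Saf26]. The triple argument in Section 6 adapts it, together with the fact that $\mathrm{MAX}_3$ needs two hidden layers [MB17].

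### 1.4. Discussion

We prove no superpolynomial size bound for uncertified networks. A small depth-two network with exponentially many cases is consistent with our results.

Theorem 1.2 does not cover cutting planes that link second-layer outputs from different groups. It is also confined to depth two, because in a deeper network a leaf need not fix every later neuron.

Open Problem 2 of [Myr26] allows any sound extension of $\mathbf V^0$. We do not treat theories that neither contain $\mathbf{VTC}^0$ nor are polynomial-bounded. For these the question may depend on coding, since $\mathrm{Col}$ is specified only up to equivalence in $\mathbf{VTC}^0$.

### 1.5. Open Problems

**Open Problem 1.** Can $\sqrt n$ in Theorem 1.2 be replaced by $\Omega(n)$? Proposition 3.4 shows that the one-layer step of our proof is already tight up to the base of the exponent.

**Open Problem 2.** Does a superpolynomial bound hold when the jointly relaxed groups may overlap?

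### AI Disclosure

This paper was produced by an AI system. Its proofs have not been checked by a proof assistant.

### 1.6. Paper Organization

Section 2 defines cases and probes. Section 3 treats one hidden layer, and Section 4 proves the tradeoff. Sections 5 and 6 apply it to certificates and to provability.

## 2. Preliminaries

For $x\in\mathbb R^n$, let $\operatorname{top}(x)\subseteq[n]$ be the set of its maximal coordinates. A point is *diagonal* if $\operatorname{top}(x)=[n]$. We write $e_i$ for a unit vector and $\mathbf 1_D$ for the indicator vector of $D$. Throughout, $\Omega\subseteq\mathbb R^n$ is an open set containing a diagonal point, for example $(0,1)^n$.

### 2.1. Gates and Cases

The first layer has preactivations $a_\alpha(x)=w_\alpha\cdot x+b_\alpha$, for $\alpha\in[m]$, with real coefficients. Put
$$y(x)=\bigl(x,\operatorname{ReLU}(a_1(x)),\dots,\operatorname{ReLU}(a_m(x))\bigr)\in\mathbb R^{n+m}.$$
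A *one-layer function* is an affine function of $y(x)$.

The rest of the network is a sequence of *gates*. Each gate applies a continuous function to $y(x)$ and the values of earlier gates. It has at most $P$ affine *branches*, where $P\ge2$, and at every argument it agrees with one of them. The output $N(x)$ is affine in $y(x)$ and the gate values.

A neuron $\operatorname{ReLU}(f)$ is a gate with branches $0$ and $f$. Thus $P=2$ covers ReLU networks of every depth, with skip connections.

A *case* chooses one branch for each gate. It *holds* at $x$ if, when the network is evaluated at $x$, every gate agrees with its chosen branch. The set where a case holds is closed.

Replacing every gate by its branch in a case $\sigma$ gives a one-layer function $g_\sigma$. By induction over the gates, $N(x)=g_\sigma(x)$ wherever $\sigma$ holds.

Given a finite list of cases, let $\Lambda(x)$ be the set of listed cases that hold at $x$. The list *covers* $\Omega$ if $\Lambda(x)\ne\varnothing$ for all $x\in\Omega$.

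### 2.2. Regular Points and Probes

A point $p\in\Omega$ is *regular* if, whenever $a_\alpha(p)=0$, the vector $w_\alpha$ is supported in $\operatorname{top}(p)$ and its entries sum to zero.

Let $D=\operatorname{top}(p)$ have at least two elements. The *probes* of $p$ are the points
$$p+\varepsilon v,\qquad v\in\{-e_i:i\in D\}\cup\{\mathbf 1_D\}.$$
Here $\varepsilon>0$ is chosen so small that every probe $x$ satisfies three conditions:

- $x\in\Omega$;
- $\Lambda(x)\subseteq\Lambda(p)$;
- every $a_\alpha$ that is nonzero at $p$ has the same sign at $x$.

Such an $\varepsilon$ exists because each case fails on an open set. A *step* moves from a point to one of its probes.

**Lemma 2.1.** *The set $\Omega$ contains a regular diagonal point. A step from a regular point leads to a regular point and removes at most one index from the top set. Moreover, $a_\alpha(p-\varepsilon e_i)=0$ if and only if $a_\alpha(p)=0$ and $w_{\alpha i}=0$.*

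*Proof.* The set $\Omega$ contains infinitely many diagonal points. A preactivation whose weights have nonzero sum vanishes at no more than one of them. Any remaining diagonal point is regular.

The top set of a probe is $D\setminus\{i\}$ or $D$. A preactivation that vanishes at a probe vanishes at $p$, by the choice of $\varepsilon$. This gives the last assertion, and regularity of the probes follows. ∎

### 2.3. Imported Facts

We use the two-sorted theories $\mathbf{VTC}^0\subseteq\mathbf V^1$ of [CN10] and the codes of [Myr26]. Numbers are unary and strings are binary. The sentence $\mathrm{Exp}$ says that for every number $r$ some number is at least $2^r$.

A *rational block* is a network $Q(x)=c\cdot\operatorname{ReLU}(B\operatorname{ReLU}(Ax))$ with rational weights. A cone certificate for $Q$ splits $\mathbb R^n$ into polyhedral cones by linear tests. Each leaf stores activation patterns for both layers. It also stores multipliers proving that these patterns hold on its cone and that the output there is the maximum.

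The sentence $\mathrm{Col}$ says that for every $n\ge2$ some rational block has an accepted cone certificate and outputs $\mathrm{MAX}_n$ at all rational inputs.

**Fact 2.2** ([Myr26, Corollary E.2, Lemma B.1 and its proof, Section E.4.3]).

(a) *$\mathbf{VTC}^0+\mathrm{Exp}$ proves $\mathrm{Col}$.*

(b) *An $\mathsf{FTC}^0$ function maps an accepted cone certificate and a rational input $x$ to a leaf whose stored patterns hold at $x$. The theory $\mathbf{VTC}^0$ proves this.*

(c) *If a sound polynomial-bounded theory in the base language proves $\mathrm{Col}$, then there are rational blocks and accepted cone certificates of total length polynomial in $n$.*

Here a polynomial-bounded theory is an extension of $\mathbf V^0$ by bounded axioms whose function symbols have provable polynomial bounds. We also use that $\mathbf{VTC}^0$ proves the pigeonhole principle [CN10, Chapter IX] and the usual laws of finite rational sums and products [Myr26, Section 8].

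## 3. One Hidden Layer Near a Tie

Since $\operatorname{ReLU}(s)=(s+|s|)/2$, every one-layer function has the form
$$g(x)=\ell(x)+\sum_{\alpha=1}^m\gamma_\alpha|a_\alpha(x)|$$
with $\ell$ affine. The *mass* of neuron $\alpha$ in $g$ is $\mu_\alpha=\gamma_\alpha\|w_\alpha\|_1$.

**Lemma 3.1** (Conservation of mass). *Let $p$ be regular, with $|\operatorname{top}(p)|\ge2$. If $g=\mathrm{MAX}_n$ at $p$ and at all its probes, then*
$$\sum_{\alpha:\,a_\alpha(p)=0}\mu_\alpha=1.$$

*Proof.* Let $D=\operatorname{top}(p)$. For a function $F$, put
$$\Sigma(F)=\frac1\varepsilon\sum_v\bigl(F(p+\varepsilon v)-F(p)\bigr),$$
where $v$ ranges over the probe directions. These directions sum to zero, so $\Sigma$ vanishes on affine functions.

If $a_\alpha(p)\ne0$, then $|a_\alpha|$ agrees with an affine function at $p$ and its probes. Hence $\Sigma(|a_\alpha|)=0$. If $a_\alpha(p)=0$, regularity gives
$$\Sigma(|a_\alpha|)=\sum_{i\in D}|w_{\alpha i}|+|w_\alpha\cdot\mathbf 1_D|=\|w_\alpha\|_1.$$
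So $\Sigma(g)$ is the sum in the statement.

Lowering one coordinate of $D$ leaves the maximum unchanged, and raising all of $D$ increases it by $\varepsilon$. Hence $\Sigma(\mathrm{MAX}_n)=1$. ∎

The next lemma is classical [FP83, RB91]. We include the proof because Section 6 uses it as an algorithm.

**Lemma 3.2.** *A nonzero multilinear polynomial $q$ with fewer than $2^k$ monomials is nonzero at some $0/1$ point with fewer than $k$ zeros.*

*Proof.* If $q$ has one monomial, take the all-ones point. Otherwise some variable $u_i$ occurs in some monomials but not in all. Write $q=q_0+u_iq_1$, where $q_0$ and $q_1$ are nonzero and do not contain $u_i$.

One of the two has fewer than $2^{k-1}$ monomials. By induction it is nonzero at a point $u'$ with fewer than $k-1$ zeros. Then $q_0(u')+u_iq_1(u')$ is nonzero at $u_i=0$ or at $u_i=1$. ∎

**Lemma 3.3** (A nearby error). *Let $k=\operatorname{len}(m+1)$, and let $p$ be regular with $|\operatorname{top}(p)|>k$. For every one-layer function $g$, some point $x$ with $g(x)\ne\mathrm{MAX}_n(x)$ is reached from $p$ in at most $k$ steps.*

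*Proof.* Let $Z$ be the set of $\alpha$ with $a_\alpha(p)=0$ and $w_\alpha\ne0$. In variables indexed by $\operatorname{top}(p)$, define
$$q(u)=1-\sum_{\alpha\in Z}\mu_\alpha\prod_{i\in\operatorname{supp}w_\alpha}u_i.$$
This polynomial has constant term one and at most $m+1<2^k$ monomials. Lemma 3.2 gives a set $T\subseteq\operatorname{top}(p)$ with $|T|<k$ and
$$\sum_{\alpha\in Z:\ T\cap\operatorname{supp}w_\alpha=\varnothing}\mu_\alpha\ne1.\tag{1}$$

Step in the directions $-e_i$, for $i\in T$, one after another. The resulting point $p'$ is regular and has at least two maximal coordinates. By Lemma 2.1, the left side of (1) is the total mass of the neurons that vanish at $p'$. By Lemma 3.1, $g$ differs from the maximum at $p'$ or at one of its probes. ∎

The logarithmic number of steps cannot be reduced by more than a constant factor.

**Proposition 3.4.** *Let $n\ge2k\ge2$. Consider one-layer functions that equal $\mathrm{MAX}_n$ at every point with at most $k$ nonmaximal coordinates. The least number of neurons of such a function lies between $2^k-1$ and $9^k$.*

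*Proof.* If $m+1<2^k$, then $\operatorname{len}(m+1)\le k<n$. Lemma 3.3, applied at a regular diagonal point, gives an error with at most $k$ nonmaximal coordinates.

For the upper bound, write $x(A)=\sum_{i\in A}x_i$. Let $\mathbb E_r$ denote the average over pairs $(A,B)$ of disjoint $r$-subsets of $[2k]$. Put
$$g(x)=\frac{x([2k])}{2k}+\frac12\sum_{r=1}^k\frac{(-1)^{r-1}}r\binom kr\,\mathbb E_r\,|x(A)-x(B)|.$$
This uses at most $3^{2k}$ neurons.

Let $x$ have at most $k$ nonmaximal coordinates, and put $z_i=\mathrm{MAX}_n(x)-x_i$ for $i\le2k$. Then $z$ is nonnegative and is supported in some $k$-set $T\subseteq[2k]$. Since $|A|=|B|$,
$$\mathbb E_r\,|x(A)-x(B)|=\frac rk\,z([2k])-2\,\mathbb E_r\min\{z(A),z(B)\}.\tag{2}$$

The probability that $A\cap T$ and $B\cap T$ are prescribed disjoint sets of sizes $a$ and $b$ is
$$\frac{(r)_a\,(r)_b\,(2k-2r)_{k-a-b}}{(2k)_k},$$
where $(s)_j$ is a falling factorial. This is a polynomial in $r$ of degree at most $k$. The minimum in (2) vanishes unless $a,b\ge1$, and then the polynomial is divisible by $r^2$.

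So (2) equals $r\rho(r)$ for a polynomial $\rho$ of degree below $k$ with $\rho(0)=z([2k])/k$. The $k$th finite difference of $\rho$ vanishes, which gives
$$\sum_{r=1}^k(-1)^{r-1}\binom kr\rho(r)=\rho(0).$$
Therefore $g(x)=\bigl(x([2k])+z([2k])\bigr)/(2k)=\mathrm{MAX}_n(x)$. ∎

## 4. The Tradeoff

**Theorem 4.1** (Restatement of Theorem 1.1). *Let $N$ have $m$ first-layer neurons and gates with at most $P$ branches. Suppose that $N=\mathrm{MAX}_n$ on $\Omega$ and that $S$ cases cover $\Omega$. Then*
$$n\le\operatorname{len}(m+1)\cdot\bigl(1+\lfloor\log_{P/(P-1)}S\rfloor\bigr).$$
*In particular, a ReLU network satisfies $n\le\operatorname{len}(m+1)\operatorname{len}(S)$.*

*Proof.* Let $k$ and $R$ be the two factors on the right, and suppose that $n>kR$. We construct regular points $p_0,\dots,p_R$ with
$$|\operatorname{top}(p_j)|\ge n-jk,\qquad|\Lambda(p_j)|\le(1-1/P)^jS.\tag{3}$$
Let $p_0$ be a regular diagonal point.

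Suppose $p_j$ is given and $j<R$. Then $|\operatorname{top}(p_j)|>k$. For each gate, select a branch that is chosen by at least $|\Lambda(p_j)|/P$ of the cases in $\Lambda(p_j)$. The selected branches form a case $\sigma$, which need not be in the list.

Apply Lemma 3.3 to $g_\sigma$. It gives a point $p_{j+1}$, at most $k$ steps from $p_j$, with
$$g_\sigma(p_{j+1})\ne\mathrm{MAX}_n(p_{j+1})=N(p_{j+1}).$$
By Lemma 2.1, this point is regular and satisfies the first inequality of (3).

The case $\sigma$ fails at $p_{j+1}$, so some gate disagrees there with its selected branch. Every case that chooses this branch also fails at $p_{j+1}$. Steps never enlarge $\Lambda$, and therefore
$$|\Lambda(p_{j+1})|\le(1-1/P)\,|\Lambda(p_j)|.$$
This proves (3).

By the choice of $R$, we have $|\Lambda(p_R)|<1$. This contradicts the assumption that the list covers $\Omega$. ∎

For $m=0$ and $P=2$, the theorem gives $S\ge2^{n-1}$. The running maximum, computed with $n-1$ ReLU gates, attains this value.

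## 5. Convex Certificates and Assemblies

A depth-two network has the form $N(x)=\ell(y(x))+c\cdot h(y(x))$. Here $h_j(y)=\operatorname{ReLU}(f_j(y))$, and $\ell$ and the $f_j$ are affine on $\mathbb R^{n+m}$.

Fix a partition of the second layer into groups of at most $t$ neurons. The default is $t=1$. For a convex set $Y\subseteq\mathbb R^{n+m}$, let $\operatorname{Rel}(Y)$ consist of the pairs $(y,\eta)$ with $y\in Y$ and
$$(y,\eta_G)\in\operatorname{conv}\{(y',h_G(y')):y'\in Y\}\qquad\text{for every group }G.$$

A *convex certificate* on $\Omega$ is a list of nonempty convex sets $Y_1,\dots,Y_S$, its leaves, with two properties:

1. For every $x\in\Omega$, some leaf contains $y(x)$.
2. On every $\operatorname{Rel}(Y_s)$, we have $\ell(y)+c\cdot\eta=\max\{y_1,\dots,y_n\}$.

Since $(y,h(y))\in\operatorname{Rel}(Y)$ for all $y\in Y$, a certificate implies $N=\mathrm{MAX}_n$ on $\Omega$. We count only its leaves and charge nothing for verifying either property.

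*What the model contains.* Input splits and phase splits in either layer are all sign tests on affine functions of $y$. At a leaf of a branch-and-bound run, let $Y$ be the set defined by all constraints on $y$, including the first-layer relaxation and the preactivation bounds. Every linear inequality valid for the graph of one second-layer neuron over $Y$ holds on $\operatorname{Rel}(Y)$. This includes the triangle relaxation and the tight single-neuron relaxation of [AHMTV20].

The two inequalities in property 2 may be certified by separate covers. Intersecting their leaves gives a convex certificate and at most squares the count.

A cone certificate is also a convex certificate. The map $x\mapsto y(x)$ is linear on each leaf cone, and $h$ is linear on its image.

**Lemma 5.1.** *Regard each sum $\varphi_G=\sum_{j\in G}c_jh_j$ as one gate, with branches $\sum_{j\in J}c_jf_j$ for $J\subseteq G$. A convex certificate with $S$ leaves gives a cover of $\Omega$ by at most $S$ cases.*

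*Proof.* It suffices to show that on each leaf $Y$, each $\varphi_G$ agrees with a single branch.

Let $y',y''\in Y$ and $0\le\lambda\le1$, and put $y=(1-\lambda)y'+\lambda y''$. The pair $(y,h(y))$ lies in $\operatorname{Rel}(Y)$. It stays there when $h_G(y)$ is replaced by $(1-\lambda)h_G(y')+\lambda h_G(y'')$ and the other groups are left alone. By property 2, both pairs have the same output. Hence
$$\varphi_G(y)=(1-\lambda)\varphi_G(y')+\lambda\varphi_G(y'').$$

So $\varphi_G$ agrees on $Y$ with an affine function. At each point of $Y$, this function equals one of the branches. A nonempty convex set is not covered by finitely many proper affine subspaces of its affine hull. Therefore one branch agrees with $\varphi_G$ on all of $Y$. ∎

**Theorem 5.2** (Restatement of Theorem 1.2). *Let a depth-two network with $m$ first-layer neurons have a convex certificate on $\Omega$ with $S$ leaves. Put $L=\max\{m+1,S\}$.*

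(a) *If $t=1$, then $n\le\operatorname{len}(m+1)\operatorname{len}(S)$. In particular, $L\ge2^{\sqrt n-1}$.*

(b) *For every group size $t$, we have $L\ge2^{\sqrt{n/2^t}-1}$.*

*Proof.* Apply Lemma 5.1 and Theorem 4.1 with $P=2^t$. For $t=1$ this gives (a), since $\operatorname{len}(L)\le1+\log_2L$. In general $\log_2\frac P{P-1}\ge\frac1P$, so $n\le P(1+\log_2L)^2$. This gives (b). ∎

An *assembly* is an acyclic composition of depth-two blocks, one of which supplies the output. Each block computes the maximum of its arguments, which are input coordinates or outputs of earlier blocks. The *height* $H$ is the largest number of blocks on a path, and the depth is $2H$. For large $n$, the networks of [Myr26, Theorem 1.4] have this form.

**Corollary 5.3** (Restatement of Corollary 1.3). *Let an assembly compute $\mathrm{MAX}_n$, and let $L\ge2$. Suppose every block has fewer than $L$ first-layer neurons and a convex certificate with $t=1$ and at most $L$ leaves. Then*
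$$2H\ge\frac{\log_2n}{\log_2\log_2(2L)}.$$

*Proof.* By Theorem 5.2(a), every block has at most $(\log_2(2L))^2$ arguments. The output therefore depends on at most $(\log_2(2L))^{2H}$ coordinates. It must depend on all $n$. ∎

## 6. The Collapse and Exponentiation

Fix a rational block $Q$. Let $\Delta$ be the product of its weight denominators, and let $W$ be one plus the sum of the absolute values of its numerators. Put $M=2\Delta^2W^2$. We use the following observation, a variant of the perturbation in [Myr26, Section 3].

$(\ast)$ *Let $p\in M^{-j}\mathbb Z^n$ and $\|v\|_\infty\le1$. Every preactivation of $Q$ that is nonzero at $p$ has the same sign at $p+M^{-j-1}v$.*

Indeed, such a preactivation has absolute value at least $\Delta^{-2}M^{-j}$ at $p$, and it changes by at most $W^2M^{-j-1}$.

For rational blocks, this turns the proof of the tradeoff into a refuter.

**Proposition 6.1.** *There is a polynomial-time function with the following guarantee, provable in $\mathbf V^1$. It receives a rational block $Q$ with $n$ inputs and first-layer width $m$, and a list of $S\ge1$ cases, where $n>\operatorname{len}(m+1)\operatorname{len}(S)$. It returns a rational point at which $Q$ differs from $\mathrm{MAX}_n$ or no listed case holds.*

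*Proof.* Run the construction of Theorem 4.1 with $P=2$ and $\Omega=\mathbb R^n$. Start at $(1,\dots,1)$, which is regular because the biases are zero. Use $\varepsilon=M^{-j}$ for the $j$th step. A case fails exactly when some second-layer preactivation has the wrong strict sign, so $(\ast)$ gives the conditions required of probes.

In each round, select the majority branches and compute the masses of $g_\sigma$. Find $T$ by the recursion of Lemma 3.2, and lower its coordinates. Then test $g_\sigma$ at the resulting point and its probes, and move to an error.

Stop if $Q$ is wrong at the current point or no listed case holds there. By (3), this happens within $\operatorname{len}(S)$ rounds. Fewer than $n$ steps are taken, so all coordinates have polynomial length.

To formalize this in $\mathbf V^1$, unfold the recursion of Lemma 3.2 into a forward pass and a backward pass. The loops then have the following invariants.

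- After $i$ forward iterations, the current polynomial is nonzero and has fewer than $2^{k-i}$ monomials.
- In the backward pass, the current polynomial is nonzero at the current $0/1$ point, and each iteration adds at most one zero.
- While $T$ is being lowered, the top set and the vanishing preactivations are as described in Lemma 2.1.
- Between rounds, the current point is regular and satisfies (3).

Throughout, the point after $j$ steps lies in $M^{-j}\mathbb Z^n$.

These are polynomial-time predicates, so $\mathbf V^1$ has induction for them [Myr26, Fact 2.1 and Lemma 2.2]. Their induction steps use only $(\ast)$, counting, and finite-sum identities. The identities are those of Lemmas 3.1–3.3 and the equation $Q=g_\sigma$ at points where $\sigma$ holds. ∎

The sentence $\mathrm{CaseCol}$ says that for every $n\ge2$ there are a rational block $Q$ and an explicit list of cases with the following property. At every rational $x$, we have $Q(x)=\mathrm{MAX}_n(x)$ and some listed case holds.

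**Theorem 6.2** (Restatement of Theorem 1.4).

(a) *$\mathbf V^1$ proves $\mathrm{CaseCol}\leftrightarrow\mathrm{Exp}$.*

(b) *$\mathbf{VTC}^0$ proves $\mathrm{Col}\leftrightarrow\mathrm{Exp}$.*

(c) *No sound polynomial-bounded theory in the base language proves $\mathrm{Col}$.*

*Proof.* By Fact 2.2(a), $\mathrm{Exp}$ implies $\mathrm{Col}$. By Fact 2.2(b), the second-layer patterns at the leaves witness $\mathrm{CaseCol}$. For (a) and (b) it remains to derive $\mathrm{Exp}$. Fix a number $r\ge1$.

(a) Apply $\mathrm{CaseCol}$ with $n=r^2+1$. Proposition 6.1 gives $r^2<\operatorname{len}(m+1)\operatorname{len}(S)$. So one of the numbers $m+1$ and $S$ is at least $2^r$.

(b) Apply $\mathrm{Col}$ with $n=3r$. This gives a block $Q$ with first matrix $A$, and a certificate with some number $\nu$ of nodes. Split $[n]$ into $r$ triples. We claim that each triple $I$ contains the support of a nonzero row of $A$.

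Suppose not. Put $p_j=0$ for $j\in I$ and $p_j=-M^j$ otherwise. In a nonzero row of $A$, let $j$ be the last index outside $I$ with a nonzero entry. That entry contributes at least $M^j/\Delta$ in absolute value at $p$, and the others contribute at most $WM^{j-1}$ together. So every nonzero row is nonzero at $p$.

Let $\varepsilon=1/M$, and let $v$ range over $\{e_i:i\in I\}\cup\{-\mathbf 1_I\}$. By $(\ast)$, each second-layer preactivation $f$, viewed as a function of $x$, satisfies
$$f(p\pm\varepsilon v)=f(p)\pm\varepsilon\lambda\cdot v$$
for a vector $\lambda$ independent of $v$. By $(\ast)$ again,
$$\operatorname{ReLU}(f(p+\varepsilon v))-\operatorname{ReLU}(f(p-\varepsilon v))=\kappa\,\varepsilon\,\lambda\cdot v,$$
where $\kappa$ is $2$, $1$ or $0$ according as $f(p)$ is positive, zero or negative. The four directions sum to zero, so
$$\sum_v\bigl(Q(p+\varepsilon v)-Q(p-\varepsilon v)\bigr)=0.$$
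For the maximum, the same sum is $3\varepsilon-2\varepsilon\ne0$. This contradiction proves the claim. The argument uses a fixed number of nested sums, products and bounded selections, so it is available in $\mathbf{VTC}^0$.

For the $i$th triple, choose the first such row $A_{(i)}$ and its first nonzero column. Given $X\subseteq[r]$, put $\pm1$ in these columns and zero elsewhere. Choose the signs so that $A_{(i)}$ is positive at this input for $i\in X$ and negative for $i\notin X$. The leaf selected by Fact 2.2(b) stores these signs, so it determines $X$. Thus an $\mathsf{FTC}^0$ function injects the subsets of $[r]$ into the $\nu$ nodes.

Suppose $\operatorname{len}(\nu)\le r$. Then the binary expansions of $0,\dots,\nu$ give $\nu+1$ distinct subsets of $[r]$, contrary to the pigeonhole principle. Hence $\nu\ge2^r$.

(c) By Fact 2.2(c), such a proof would give blocks and cone certificates of polynomial total length. This contradicts the bound $\nu\ge2^r$ just proved. ∎
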